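# The More, the Costlier: the Exact Sample Threshold for Underdetermined ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the number of samples, leading constant included, at which underdetermined Independent Component Analysis (ICA) becomes possible for $m=n^q$ sources with random directions in $\mathbb R^n$. Without noise, and for non-integer $q>3/2$, the threshold is $\beta_j\,j!\,\kappa_j^{-2}\,n(m/n)^j$. Here $\kappa_j$ is the first nonzero source cumulant of order above $q+1$, and $\beta_j$ is explicit. Below the threshold no estimator correlates with more than a vanishing fraction of the directions. Above it all directions can be estimated. We compute the best possible correlation, which jumps at the threshold.

The result extends to Gaussian noise, and so bounds what any ICA algorithm can do with the basic Poissonization reduction of Anderson, Belkin, Goyal, Rademacher and Voss. We also construct an example that limits their smoothed analysis of Khatri–Rao powers.

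## 1 Introduction

In ICA one observes samples of $AS$, possibly with Gaussian noise, where $S\in\mathbb R^m$ has independent coordinates. The task is to find the columns of $A\in\mathbb R^{n\times m}$. The problem is underdetermined when $m>n$.

Goyal, Vempala and Xiao [11] solved it when the Khatri–Rao power $A^{\odot d/2}$, whose columns are the tensor powers of those of $A$, is well conditioned. Anderson et al. [1] reduced the learning of Gaussian mixtures to this problem by "Poissonization", obtaining a sample bound polynomial in $m^{d^2}$. They justified the conditioning by smoothed analysis. They also showed that noisy ICA is exponentially hard in fixed dimension, and called the contrast a blessing of dimensionality.

That lower bound says nothing about the regime $m=n^q$, $d\ge 2q$, in which their algorithm works. Since then, Auddy and Yuan [3] have found the minimax rate for $m=n$, up to constants. Xiao et al. [20] have proved a noiseless exponential lower bound for equally spaced columns in the plane. For $m=n^q$ there are identifiability results [19] and algorithms [2, 15], but these do not locate the point at which recovery becomes possible.

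We locate that point. The paper makes three contributions.

1. We prove a lower bound for ICA with random columns that is exact in its leading constant, at every fixed accuracy. It allows a known source law and no noise.
2. We give an estimator that attains this bound for all columns simultaneously.
3. We derive limits on both parts of the method of [1], the reduction and the smoothed analysis.

To state the results, fix $q>1$ and let $m=n^{q+o(1)}$. The columns $a_i$ of $A$ are independent $\mathcal N(0,I/n)$ vectors, with directions $\theta_i=a_i/\|a_i\|$. Given $A$, we observe $N$ independent copies of
$$X=AS+\sigma Z,\qquad Z\sim\mathcal N(0,I),\qquad 0\le\sigma\le n^{O(1)}.$$
The sources are i.i.d. from a fixed non-Gaussian law with mean $0$, variance $1$, a finite exponential moment $\mathbb Ee^{c|S_1|}$, and cumulants $\kappa_k$. Put
$$v=\frac mn+\sigma^2,\qquad k_0=\min\{k\ge3:\kappa_k\ne0\},\qquad j=\min\{k\ge q+1:\kappa_k\neq0\}.$$
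Both minima exist by Marcinkiewicz's theorem. We assume $j\ne q+1$, which is automatic when $q$ is not an integer. The sample size is
$$N=(\beta+o(1))\,\frac{j!}{\kappa_j^2}\,n\,v^j\qquad(\beta>0\text{ fixed}).$$

Define
$$\Phi_\beta(t)=\beta t^j+t+\log(1-t),\qquad \beta_j=\min_{0<t<1}\frac{-\log(1-t)-t}{t^j}.$$
For instance, $\beta_3\approx1.46$ and $\beta_4\approx1.98$. We always assume $\beta\neq\beta_j$. Then $\Phi_\beta$ has a unique maximizer $t_\beta$ on $[0,1)$. It is $0$ for $\beta<\beta_j$. For $\beta>\beta_j$ it is the larger root in $(0,1)$ of $\beta jt^{j-2}(1-t)=1$.

**Theorem 1 (Lower bound).** *Suppose that $v^{k_0}\ge mn^c$ for some $c>0$, and that either the sources have a bounded density or $\sigma\ge n^{-O(1)}$. Let unit vectors $\hat\theta_1,\dots,\hat\theta_m$ be computed from the samples and from any $o(mn)$ bits of advice about $A$. Then for every $\delta>0$,*
$$\mathbb E\,\#\Big\{i:\ \max_l|\langle\theta_i,\hat\theta_l\rangle|\ge\sqrt{t_\beta}+\delta\Big\}=o(m).$$

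The first hypothesis holds at every noise level if $q>3/2$. For symmetric sources, $q>4/3$ suffices.

**Theorem 2 (Matching estimator).** *For every $\delta>0$ there is an estimator whose unit output vectors satisfy, with probability $1-o(1)$ and after a permutation, $|\langle\theta_i,\hat\theta_i\rangle|\ge\sqrt{t_\beta}-\delta$ for all $i$.*

As an example, take $m=\binom n2$, the number of columns in the smoothed analysis of [1], with uniform sources and no noise. The threshold is $\frac{25}{24}\beta_4n^5\approx2.06\,n^5$ samples. There the best correlation jumps from $0$ to about $0.9$.

**Connection with Poissonization.** Consider the equal-weight mixture of the Gaussians $\mathcal N(a_i,I)$. Run the basic reduction of [1, Section 3] with their Poisson parameter $\lambda=m$ and any cutoff $2m\le\tau\le n^{O(1)}$. Up to total variation $e^{-cm}$, it outputs $AS+\sqrt\tau Z$ with $\mathrm{Poisson}(1)$ sources.

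**Corollary 3.** *Let $q>1$ be a non-integer, $j=\lfloor q\rfloor+2$ and $\beta<\beta_j$. From $\beta\, j!\,n\tau^j$ outputs of this reduction, no algorithm obtains a fixed positive correlation with more than $o(m)$ of the means, in expectation.*

*Proof.* Apply Theorem 1 to the centered sources, for which $\kappa_k=1$ and $v=(1+o(1))\tau$. A rounded copy of $A\mathbf 1$ takes $O(n\log n)$ bits of advice. Because of the Gaussian noise, adding it to each sample restores the uncentered law up to total variation $o(1/N)$. ∎

So with this reduction, no ICA algorithm can make the exponent of $m$ less than linear in $q$.

The smoothed analysis has a limit too. Let $E$ have independent $\mathcal N(0,\sigma^2)$ entries. The argument of [1] gives $\sigma_m((M+E)^{\odot\ell})\ge\sigma^\ell n^{-O(\ell^2)}$ for every base $M$, where $\sigma_m$ is the $m$th singular value. Bhaskara et al. [5] obtain the exponent $O(\ell)$ when $m\le(1-\delta)\binom{n+\ell-1}{\ell}$. At the largest possible $m$, the quadratic exponent is necessary.

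**Theorem 4.** *Let $n,\ell\ge2$, $\sigma>0$ and $m=\binom{n+\ell-1}{\ell}$. There is $M\in\mathbb R^{n\times m}$ such that, with probability at least $0.99$,*
$$\sigma_m\big((M+E)^{\odot\ell}\big)\le C_\ell\,\sigma^\ell\, n^{-\ell(\ell-1)/4}.$$

**Earlier ideas used here.** The quantities $\beta_j$ and $t_\beta$ are those of a single spike in a Gaussian tensor [13, 14]. Chen, Handschy and Lerman [9] showed that the detection threshold of such models is unchanged by $o(n^{(j-2)/4})$ spikes. Our problem has up to $n^{j-1-c}$ spikes, non-Gaussian samples, and much stronger signals at lower orders.

The principle that the first informative moment sets the sample size comes from orbit recovery [4]. We also use the interpolation of Carmona and Hu [7], the slicing argument of El Alaoui and Krzakala [10], and the covering bound of Yang and Barron [21]. Averaging many replicas is an idea from Subag [16]. The Gaussian-normalized transform of Section 2 was applied to planar ICA in [20].

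**Discussion.** If no cumulant vanishes, the noiseless threshold is $n^{1+(q-1)(\lfloor q\rfloor+2)+o(1)}$. Its exponent jumps each time $q$ passes an integer.

Some cases remain open. We do not treat $j=q+1$, and we do not prove the noiseless lower bound for $1<q\le k_0/(k_0-1)$. Our estimator takes exponential time, so efficient algorithms may need more samples.

## 2 Preliminaries

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write "w.h.p." for probability $1-o(1)$ and "negligible" for $n^{-\omega(1)}$. The letters $u,u'$ denote unit vectors, and $du$ is the uniform probability measure. A *cap of height $r$* is a set $\{u:\langle u,w\rangle\ge r\}$ with $\|w\|=1$.

Put $\epsilon=v^{-j/2}$, so that $N\epsilon^2\kappa_j^2/j!=(\beta+o(1))n$.

**Gaussian columns.** Standard Gaussian bounds give, w.h.p.,
$$\max_i\big|\|a_i\|-1\big|+\max_{i\ne l}|\langle\theta_i,\theta_l\rangle|=o(1),\quad \Big\|AA^T-\frac mnI\Big\|\le C\sqrt{\frac mn},\quad \|A_J\|^2\le2+\frac{C|J|\log n}{n}.\tag{1}$$
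The last bound holds for all sets $J$ of columns simultaneously.

**Hermite polynomials.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $d\gamma_{\mathbb C}=\pi^{-n}e^{-\|z\|^2}dz$ on $\mathbb C^n$. We extend $\langle\cdot,\cdot\rangle$ bilinearly. The (Bargmann) *transform* of a signed measure $\mu$ is $\int e^{\langle z,x\rangle-\langle z,z\rangle/2}d\mu(x)$.

For a real polynomial $Q$, let $Q^\sharp$ be obtained by replacing each monomial $z^\alpha$ with the Hermite polynomial $\mathrm{He}_\alpha$. Then $Q^\sharp\gamma$ has transform $Q$, and
$$\|Q\|:=\|Q^\sharp\|_{L^2(\gamma)}=\|Q\|_{L^2(\gamma_{\mathbb C})}.$$
The inner product of $\langle a,z\rangle^k$ and $\langle b,z\rangle^k$ is $k!\langle a,b\rangle^k$.

For bounded degree, hypercontractivity makes all finite $L^p$ norms comparable. Hence $\|QQ'\|\le C\|Q\|\|Q'\|$. Also, $|Q|$ and $|Q^\sharp|$ exceed $n^c\|Q\|$ with negligible probability.

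Let $\widetilde{\mathrm{He}}_k(y)=\mathrm{He}_k(y)\mathbf 1\{|y|\le\log n\}$ and $\psi_u(x)=\frac{\kappa_j}{j!}\widetilde{\mathrm{He}}_j(\langle u,x\rangle)$. Then $|\psi_u|\le n^{o(1)}$. Up to negligible errors,
$$\int\psi_u\,d\gamma=0,\qquad\int\psi_u\psi_{u'}\,d\gamma=\frac{\kappa_j^2}{j!}\langle u,u'\rangle^j.\tag{2}$$

**Gibbs measures.** The Gibbs measure of a function $H$ is the probability measure proportional to $e^{H(u)}du$. Both main theorems use the next lemma, proved in Appendix B.

**Lemma 5.** *Let $\theta_1,\dots,\theta_M$ be deterministic unit vectors with pairwise inner products $o(1)$, where $1\le M\le n^{O(1)}$. Let $H(u)=\sum_{s\le N}h(u,X_s)$, with $X_s$ i.i.d. and $N\ge n^{1+c}$. Assume, uniformly in $u,u'$:*

- *(H1) $|h|\le n^{o(1)}\sqrt{n/N}$.*
- *(H2) $\mathrm{Cov}(H(u),H(u'))=n\beta\langle u,u'\rangle^j+o(n)$.*
- *(H3) There are numbers $E_n$ and $C$ such that, for every fixed $\tau>0$,*
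$$\Big|\mathbb EH(u)-E_n-n\beta\sum_{i:|\langle u,\theta_i\rangle|>\tau}\langle u,\theta_i\rangle^j\Big|\le(C\tau+o(1))n.$$

*Let $\pi$ be the Gibbs measure of $H$, let $t=t_\beta$, and put*
$$B_i(\delta)=\Big\{u:\ \big||\langle u,\theta_i\rangle|-t\big|\le\delta,\ \ |\langle u,\theta_l\rangle|\le\delta\text{ for all }l\ne i\Big\}.$$
*For every small $\delta>0$ there is $c=c(\delta,\beta,j)>0$ such that w.h.p., for all $i$:*

- *(a) $\pi\big(\bigcup_lB_l(\delta)\big)\ge1-e^{-cn}$.*
- *(b) $\pi(B_i(\delta))\ge e^{-o(n)}$.*
- *(c) $\pi^{\otimes2}\big\{(u,u')\in B_i(\delta)^2:\big||\langle u,u'\rangle|-t\big|>\delta\big\}\le e^{-cn}$.*

## 3 Simulating ICA from a single cumulant: The basic idea

The cumulant tensor of order $k\geq3$ of $X/\sqrt v$ is $\kappa_kv^{-k/2}\sum_ia_i^{\otimes k}$. With $N\asymp nv^j$ samples, order $j$ is barely visible, while lower orders are seen very accurately.

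One would like to prove a lower bound by revealing every column but one. This fails, because the covariance then gives away the last column. However, all the low-order tensors together can be written down in $o(mn)$ bits. We will treat them as advice, and reveal the other columns only in a model that contains order $j$ alone.

Let $\Sigma=AA^T+\sigma^2I$, let $P_A$ be the law of $\Sigma^{-1/2}X$, and put
$$F(z)=\epsilon\,\frac{\kappa_j}{j!}\sum_i\langle\theta_i,z\rangle^j.$$
The following Edgeworth expansion is proved in Appendix A.

**Lemma 6.** *Under the hypotheses of Theorem 1, there is a deterministic set $\mathcal D$ of $e^{o(mn)}$ polynomials with the following property. W.h.p. there is a polynomial $D=D_A$, of bounded degree and without constant term, such that:*

- *(a) $\|P_A-(1+F^\sharp+D^\sharp)\gamma\|_{TV}=o(1/N)$.*
- *(b) $\|F\|+\|D\|\le n^{-c}$.*
- *(c) $\min_{D'\in\mathcal D}\|D-D'\|=o(\epsilon\sqrt m)$.*

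For a function $f$, let $\Pi[f]$ be the probability measure proportional to $(1+\mathrm{clip}f)\gamma$, where clip is the projection onto $[-\frac12,\frac12]$. Fix a small $\eta>0$ and put $\epsilon'=\epsilon/(1-\eta)$. Define
$$P^{\rm clean}=\Pi\Big[\epsilon'\sum_i\psi_{\theta_i}\Big],\qquad P^{\rm res}=\Pi[D^\sharp/\eta].$$

**The reduction.** To simulate one sample of $X$, draw from $P^{\rm clean}$ with probability $1-\eta$ and from $P^{\rm res}$ otherwise. Multiply the result by a copy of $\Sigma^{1/2}$ rounded to precision $n^{-C}$. For the exceptional $A$, where (1) or Lemma 6 fails, use $D=0$ and the identity matrix. We add $0$ to $\mathcal D$.

## 4 Correctness of the Reduction and the Lower Bound

*Proof of Theorem 1.* Let $r=\sqrt{t_\beta}+\delta$. Choose $\eta$ so small that $\beta'=\beta/(1-\eta)^2$ satisfies $\beta'\ne\beta_j$ and $t_{\beta'}<r^2$.

**Step 1: The simulation is accurate and needs little advice.** By Lemma 6(b) and hypercontractivity, truncation, clipping and normalization have negligible effect. So Lemma 6(a) gives
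$$\|(1-\eta)P^{\rm clean}+\eta P^{\rm res}-P_A\|_{TV}=o(1/N).$$
A linear map within $n^{-C}$ of the identity moves $(1+F^\sharp+D^\sharp)\gamma$ by $n^{O(1)-C}$ in total variation. Rounding $\Sigma^{1/2}$ is therefore harmless for large $C$.

Let $Y$ consist of $N$ clean samples. Let $V$ consist of $N$ samples from $P^{\rm res}$, the rounded matrix, the original advice, and all auxiliary randomness. Up to an event of probability $o(1)$, the estimator is a function of $(Y,V)$. Moreover, $Y$ and $V$ are independent given $A$.

The densities of the measures $\Pi[f]$ lie in $[\frac13,3]$. Hence
$$\mathrm{KL}(\Pi[f]\,\|\,\Pi[f'])\le C\|f-f'\|^2_{L^2(\gamma)}.$$
Compare the law of the residual samples with the uniform mixture of the laws $\Pi[D'^\sharp/\eta]^{\otimes N}$, $D'\in\mathcal D$. This bounds their mutual information with $A$ by
$$\log|\mathcal D|+N\cdot o(\epsilon^2m)=o(mn).$$
The rounded matrix takes $O(n^2\log n)=o(mn)$ bits. Thus
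$$I(A;V)=o(mn).\tag{3}$$

**Step 2: One column in the clean model.** Fix the directions and put $f=\epsilon'\sum_{i\ge2}\psi_{\theta_i}$. By Lemma 6(b), w.h.p. $\|f\|_{L^2(\gamma)}\le n^{-c}$. Define $w_u$ by
$$\Pi[f+\epsilon'\psi_u]=(1+w_u)\,\Pi[f].$$

Clipping is 1-Lipschitz, so $|w_u|\le\epsilon n^{o(1)}$. It is inactive where $|f|\le n^{-c/2}$, which is all but $n^{-c}$ of the Gaussian measure. With (2), this gives $\|w_u-\epsilon'\psi_u\|_{L^2(\gamma)}=o(\epsilon)$, and then
$$N\int w_uw_{u'}\,d\Pi[f]=n\beta'\langle u,u'\rangle^j+o(n).$$

Let $\pi_1$ be the posterior of $\theta_1$ given $Y$ and the other directions. It is the Gibbs measure of $H(u)=\sum_s\log(1+w_u(Y_s))$. Each $Y_s$ has law $(1+w_{\theta_1})\Pi[f]$, and $\int w_u\,d\Pi[f]=0$. Expanding the logarithm to second order gives (H1) and (H2) with $\beta'$, and
$$\mathbb EH(u)=n\beta'\langle u,\theta_1\rangle^j-n\beta'/2+o(n).$$

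So Lemma 5 applies with $M=1$. For a small $\delta'<(r^2-t_{\beta'})/2$, w.h.p.
$$\pi_1^{\otimes2}\{\langle u,u'\rangle>t_{\beta'}+\delta'\}\le3e^{-cn}.$$

Suppose a cap of height $r$ has mass $p$. Conditioned on this cap, $\pi_1$ has a barycenter of norm at least $r$. Two independent draws then have mean inner product at least $r^2$, so their inner product exceeds $t_{\beta'}+\delta'$ with probability at least $\delta'$. Hence $\delta'p^2\le3e^{-cn}$.

Define $\pi_i$ in the same way for each $i$. After decreasing $c$, we have shown that the event
$$\mathcal E_i=\{\pi_i\text{ gives mass at most }e^{-cn}\text{ to every cap of height }r\}$$
has probability $1-o(1)$. By symmetry this probability does not depend on $i$.

**Step 3: The advice helps few columns.** Let $\mathcal F_i=(Y,\theta_1,\dots,\theta_{i-1})$ and $I_i=I(\theta_i;V\mid\mathcal F_i)$. By the chain rule and (3),
$$\sum_iI_i\le I(A,Y;V)=I(A;V)=o(mn).$$

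The law of $\theta_i$ given $\mathcal F_i$ is $\mu_i=\mathbb E[\pi_i\mid\mathcal F_i]$. Put
$$\mu_i'=\mathbb E[\pi_i\mathbf 1_{\mathcal E_i}\mid\mathcal F_i],\qquad U_i=\{d\mu_i'/d\mu_i\ge\tfrac12\}.$$
Then $\Pr(\theta_i\notin U_i)\le2\Pr(\mathcal E_i^c)=o(1)$. Also, $U_i$ meets each cap of height $r$ in $\mu_i$-mass at most $2e^{-cn}$.

Let $p_i$ be the probability that $\theta_i$ lies in $U_i$ and in one of the $2m$ caps of height $r$ around the $\pm\hat\theta_l$. If $V$ were independent of $\theta_i$ given $\mathcal F_i$, this probability would be at most $4me^{-cn}$. Data processing for relative entropy therefore gives
$$p_i\le\frac{I_i+\log2}{cn-\log 4m}.$$
Summing over $i$ gives $\sum_ip_i=o(m)$. ∎

## 5 A Matching Estimator

We may assume $t=t_\beta>0$. Fix $A$, and let $Y_u=\langle u,X\rangle/\sqrt v$ and $e_k(u)=\mathbb E\,\mathrm{He}_k(Y_u)$. Taking logarithms in $\sum_ke_ks^k/k!=\mathbb Ee^{sY_u-s^2/2}$ gives
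$$e_j-\mathcal R(e_2,\dots,e_{j-2})=\mathrm{cum}_j(Y_u)=\kappa_j\epsilon\sum_i\langle u,a_i\rangle^j.\tag{4}$$
Here $\mathcal R$ is a fixed polynomial with no constant or linear terms.

> **Algorithm 1** (with small constants $\delta$ and $c$)
>
> 1. Let $\hat e_k(u)$ be the sample mean of $\widetilde{\mathrm{He}}_k(Y_u)$. Put $\hat H=N\epsilon\frac{\kappa_j}{j!}\big(\hat e_j-\mathcal R(\hat e_2,\dots,\hat e_{j-2})\big)$.
> 2. Draw $\lceil e^{cn/4}\rceil$ independent points from the Gibbs measure of $\hat H$.
> 3. Call a set of $m^2$ of these points a *clique* if all its pairwise inner products are within $\delta$ of $t$. Its *center* is its average.
> 4. Choose a maximal family of centers with $\|b\pm b'\|\ge t/2$ for all pairs and both signs. Return them, normalized.

**Lemma 7.** *W.h.p. the Gibbs measure of $\hat H$ satisfies the conclusions of Lemma 5 for $\theta_1,\dots,\theta_m$.*

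*Proof.* Assume (1). The joint cumulants of $(Y_u,Y_{u'})$ of each fixed order are within $O(v^{-1/2})$ of those of a standard Gaussian pair with correlation $\langle u,u'\rangle$. In particular $e_k=O(v^{-1/2})$ for $k\ge1$. By Bernstein's inequality, truncation at $\log n$ changes expectations negligibly.

Define $H$ like $\hat H$, but with the true $e_k$ inside $\mathcal R$. Halfspaces have VC dimension $n+1$, and $\widetilde{\mathrm{He}}_k$ has total variation $n^{o(1)}$. So w.h.p. $\sup_u|\hat e_k-e_k|\le\epsilon n^{o(1)}$, and
$$\sup_u|\hat H-H|\le N\epsilon^2v^{-1/2}n^{o(1)}=o(n).$$
It therefore suffices to treat $H$, which satisfies (H1) and (H2) by the preceding paragraph.

By (4), condition (H3) concerns $\sum_iy_i^j$, where $y_i=\langle u,a_i\rangle$. Let $\bar y_i$ be the projection of $y_i$ onto $[-n^{-2/5},n^{-2/5}]$. Over the choice of $A$, the terms $\bar y_i^{\,j}$ are independent and bounded by $n^{-6/5}$. Their total variance is $O(mn^{-j})\le n^{-1-c}$, because $j>q+1$. Apply Bernstein's inequality on an $m^{-2}$-net of $e^{O(n\log n)}$ points. It follows that w.h.p. $\sum_i\bar y_i^{\,j}$ is uniformly within $o(1)$ of its mean, which does not depend on $u$.

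Now let $J=\{i:y_i\ne\bar y_i\}$. Since $|J|\le n^{4/5}\sum_Jy_i^2$, the last bound in (1) gives $\sum_Jy_i^2\le3$. So the indices with $|\langle u,\theta_i\rangle|\le\tau$ contribute $O(\tau)$ to $\sum_J(y_i^j-\bar y_i^{\,j})$. Each of the $O(\tau^{-2})$ other indices contributes $\langle u,\theta_i\rangle^j+o(1)$. This is (H3). ∎

*Proof of Theorem 2.* Take $\delta$ small compared with $t$, and $c$ from Lemma 7. By union bounds, w.h.p.:

- each sampled point lies in exactly one $B_i(\delta)$, and we call $i$ its *label*;
- any two points with the same label have $\big||\langle u,u'\rangle|-t\big|\le\delta$;
- each label occurs at least $e^{cn/8}$ times.

At most $1+2/t$ unit vectors can have all pairwise inner products below $-t/2$. The Ramsey number $R(m^2,C)$ is polynomial in $m$. So for each $i$ there is a clique all of whose points have label $i$.

Now take any clique, with center $b$. It has a subset $K$ of at least $m/2$ points sharing a label $i$ and the sign of $\langle u,\theta_i\rangle$. Let $b_K$ be the average of $K$. Each of $\|b\|^2$, $\|b_K\|^2$ and $\langle b,b_K\rangle$ is within $2\delta$ of $t$, so $\|b-b_K\|^2\le8\delta$. Therefore
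$$|\langle b,\theta_i\rangle|=t+O(\sqrt\delta),\qquad\langle b,\theta_l\rangle=O(\sqrt\delta)\quad(l\ne i).\tag{5}$$
This gives each center a label. Centers with different labels satisfy $\|b\pm b'\|\ge t-O(\sqrt\delta)$.

Suppose instead that $b,b'$ have the same label, with subsets $K,K'$. The Gram matrix of the vectors $u-b_K$, $u\in K$, has norm at most $1+\delta|K|$. So $\langle u-b_K,y\rangle$ has mean square at most $2\delta$ over $K$ for each unit vector $y$, and likewise for $K'$.

For independent uniform $u\in K$ and $u'\in K'$, this gives
$$\mathbb E|\langle u,u'\rangle-\langle b_K,b_{K'}\rangle|=O(\sqrt\delta).$$
Since $|\langle u,u'\rangle|\ge t-\delta$ always, we get $|\langle b_K,b_{K'}\rangle|\ge t-O(\sqrt\delta)$. Hence $\min_\pm\|b\pm b'\|=O(\delta^{1/4})$.

The algorithm thus returns exactly one vector per label. By (5), its correlation with $\theta_i$ is at least $\sqrt t-O(\sqrt\delta)$ in absolute value, and $\delta$ was arbitrary. ∎

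## 6 Smoothed Analysis

By scaling, take $\sigma=1$. Identify symmetric tensors with forms of degree $\ell$, under the Frobenius norm. The distance from $x^{\otimes\ell}$ to the span of some tensors $y_i^{\otimes\ell}$ is the largest value of $|P(x)|$ over unit forms $P$ vanishing at all $y_i$.

A fixed unit form has variance at least $1$ at a perturbed point. By Carbery–Wright [6], it is at most $s$ in absolute value with probability $O(s^{1/\ell})$. A union bound over the columns, as in [1], gives $\sigma_m\ge c\,m^{-\ell-1/2}$ with probability $0.99$.

To nearly reverse this, we use very long base columns to confine $P$ to a bad subspace. Tao and Vu [18] used large shifts in a similar way for matrices with independent entries.

*Proof of Theorem 4.* Let $a=\lceil\ell/2\rceil$ and $K=\binom{n+\ell-a-1}{\ell-a}\ge c\,n^{\ell-a}$. Let $\mathcal W_\eta$ be the $K$-dimensional space of degree-$\ell$ forms divisible by $\prod_{s=1}^a(x_1-s\eta x_2)$.

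For $\eta>0$, this is exactly the space of forms vanishing on $a$ distinct hyperplanes. So there are $m-K$ points $y_i$ on these hyperplanes whose evaluation functionals are independent and have common kernel $\mathcal W_\eta$. Let $M$ consist of the columns $Ry_i$ and $K$ zero columns.

As $R\to\infty$, the space of forms vanishing at the $m-K$ perturbed long columns converges almost surely to $\mathcal W_\eta$. As $\eta\to0$, $\mathcal W_\eta$ converges to $\mathcal W_0$. A unit form in $\mathcal W_0$ is $x_1^aQ$ with $\|Q\|_F\le C_\ell$. Its value at a point $g$ is therefore at most $C_\ell|g_1|^a\|g\|^{\ell-a}$ in absolute value.

The other $K$ columns are standard Gaussian. With probability $0.995$, one of them has $|g_1|\le C/K$ and $\|g\|\le C\sqrt n$. Choose $\eta$ small and then $R$ large. With probability $0.99$, the tensor power of that column is within
$$C_\ell\, n^{-(a-1/2)(\ell-a)}=C_\ell\, n^{-\ell(\ell-1)/4}$$
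of the span of the others. This distance bounds $\sigma_m$ from above. ∎

## Appendix A: Lemma 6 Proof Details

Put $W=\sqrt v\,\Sigma^{-1/2}$ and $B=\Sigma^{-1/2}A$, with columns $b_i$. Then $BB^T\preceq I$. By (1), w.h.p.
$$\|W-I\|=o(1),\qquad\|b_i\|\le2v^{-1/2},\qquad\|B\|^2\le\frac{2m}{nv}.$$

### A.1 The polynomial, and parts (b) and (c)

Fix a large constant $K\ge j$ and define
$$T_k(z)=\frac{\kappa_k}{k!\,v^{k/2}}\sum_i\langle a_i,z\rangle^k,\quad Q=\sum_{k=3}^KT_k\circ W,\quad\Psi(Q)=\sum_{s=0}^K\frac{Q^s}{s!},\quad D=\Psi(Q)-1-F.$$
The columns are independent, and $\mathbb E\langle a_1,a_2\rangle^k=O(n^{-2})$ for $k\ge3$. Since $m/n\le v$,
$$\mathbb E\|T_k-\mathbb ET_k\|^2\le C\kappa_k^2mv^{-k},\qquad\|\mathbb ET_k\|^2\le Cv^{2-k}.$$
The same bounds hold for $F$, with $k=j$. Also, $\|T\circ W-T\|=o(\|T\|)$ for every $T$ of bounded degree. As $v^{k_0}\ge mn^c$, w.h.p. $\|Q\|+\|F\|\le n^{-c}$, with $c$ independent of $K$. This proves (b).

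Let $Q^0$ be obtained from $Q$ by replacing $T_k$ with $\mathbb ET_k$ for all $k\ge j$. The difference $T_j-F$ is a sum of $m$ independent terms, each with second moment $C\epsilon^2\mathbb E(\|a_1\|^j-1)^2=o(\epsilon^2)$. Hence, in probability,
$$\|F-\mathbb EF\|=O(\epsilon\sqrt m),\qquad\|Q-Q^0-(F-\mathbb EF)\|=o(\epsilon\sqrt m).$$
The nonlinear part of $\Psi$ is $O(n^{-c})$-Lipschitz on polynomials of degree at most $K$ and norm $O(n^{-c})$. So $D$ is within $o(\epsilon\sqrt m)$ of $\Psi(Q^0)-1-\mathbb EF$.

This last polynomial depends only on $W$ and on the $T_k$ with $k<j$ and $\kappa_k\neq0$. By the definition of $j$, all these $k$ satisfy $k<q+1$. It is therefore an $n^{O(1)}$-Lipschitz function of at most $mn^{1-c}$ bounded real parameters. Rounding them to inverse polynomial precision gives $\mathcal D$, and proves (c).

### A.2 From total variation to the transform

Let $\mathsf M(t)=\mathbb Ee^{tS_1}$ and $\phi(t)=\mathsf M(t)e^{-t^2/2}$. Fix $c_0>0$ with $\mathsf M(\pm3c_0)<\infty$. Write $z=x+\mathrm iy$ and $\zeta_i=\langle b_i,z\rangle$, and put
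$$\Omega=\Big\{x\in\mathbb R^n:\ \|x\|^2\le n\log^4n,\ \ \max_i|\langle b_i,x\rangle|\le c_0\Big\}.$$
For $x\in\Omega$, the transform of $P_A$ is $L(z)=\prod_i\phi(\zeta_i)$.

Let $p$ be the Lebesgue density of $P_A-\Psi(Q)^\sharp\gamma$, and let $\rho(w)=\Pr((w+Z)/2\in\Omega)$. Apply Plancherel's theorem in $y$ and then integrate in $x$. This gives
$$\mathcal J:=\int_{x\in\Omega}|L-\Psi(Q)|^2d\gamma_{\mathbb C}=\int p(w)^2\rho(w)(2\pi)^{n/2}e^{\|w\|^2/2}dw.$$
By Cauchy–Schwarz,
$$\int|p|\le\sqrt{\mathcal J}+\int|p|(1-\rho).$$

Under $P_A$ and under $\gamma$, all unit linear forms are uniformly subexponential. So $1-\rho$ has negligible mean under both measures. By Cauchy–Schwarz the same holds under $|\Psi(Q)^\sharp|\gamma$, and the last integral is negligible. It remains to show that $\mathcal J=o(N^{-2})$.

### A.3 Two bounds on the transform

Condition on $\Sigma$ and fix $z$. The $m\times2$ matrix $(B^Tx,B^Ty)$ has a fixed Gram matrix $\Gamma$, and its law is invariant under $O(m)$. Let $\zeta$ be a centered complex Gaussian whose real and imaginary parts have covariance $\Gamma/m$. We claim that for every function $h\ge0$,
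$$\mathbb E\prod_ih(\zeta_i)\le C\,\big(\mathbb Eh(\zeta)^2\big)^{m/2}.\tag{6}$$

A uniform orthonormal 2-frame, scaled by $\sqrt m$, is a Gaussian $m\times 2$ matrix conditioned to have Gram matrix $mI$. Let $f_k$ be the $2\times2$ Wishart density with $k$ degrees of freedom. Relative to independent Gaussians, any $k\le\lceil m/2\rceil$ rows have density at most $\sup f_{m-k}/f_m(mI)$. This ratio is $O(1)$ by the local limit theorem. Applying Cauchy–Schwarz to two halves of the product proves (6).

Put $R^2=n\log^5n$.

**Claim 1.** *W.h.p. $\int_{x\in\Omega,\ \|y\|\le R}|L|^4d\gamma_{\mathbb C}\le n$.*

*Proof.* Take $h(t)=|\phi(t)|^4\mathbf 1\{|\mathrm{Re}\,t|\le c_0\}$. Let $P$ be the Taylor polynomial of $\phi^4-1$ of degree $2k_0-1$. It has no terms below degree $k_0$. For all complex $t$,
$$h(t)^2\le1+2\,\mathrm{Re}\,P(t)+C|t|^{2k_0}e^{4|t|^2}.$$

Put $\Delta=z^TBB^Tz$. On the domain of integration, $\mathbb E\zeta^2=\Delta/m$ and $\mathbb E|\zeta|^2\le4\log^5n/v$. By Wick's formula, $|\mathbb EP(\zeta)|\le C|\Delta|^2/m^2$. Since $v^{k_0}\ge mn^c$, the right side of (6) is at most $Ce^{C|\Delta|^2/m}$.

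Under $\gamma_{\mathbb C}$, Bernstein's inequality gives $\Pr(|\Delta|>s)\le4e^{-c\min(s^2/n,\,s)}$. On our domain $|\Delta|\le2R^2=o(m)$. So $e^{C|\Delta|^2/m}$ has bounded integral there. Fubini's theorem and Markov's inequality finish the proof. ∎

**Claim 2.** *W.h.p. $\int_{x\in\Omega,\ \|y\|>R}|L|^2d\gamma_{\mathbb C}$ is negligible.*

*Proof.* For real $b$, let $\chi(b)=\sup_{|a|\le c_0}|\mathsf M(a+\mathrm ib)|/\mathsf M(a)\le1$. Let $\omega(s)$ be the mean of $\chi^4$ under $\mathcal N(0,s)$.

All tilts of the source law by $|a|\le c_0$ dominate $c\nu$, for one fixed nondegenerate law $\nu$. So $\chi\le1-c+c|\hat\nu|$. The mean of $|\hat\nu|^2$ under $\mathcal N(0,s)$ is $\iint e^{-s(a-a')^2/2}d\nu\, d\nu$. Hence
$$\omega(s)\le e^{-c\min(s,1)}.$$

We also have $\chi(b)^2\le C\int_{-c_0}^{c_0}(|\mathsf M|^2+|\mathsf M'|^2)(a+\mathrm ib)\,da$. If the source density is bounded, this is integrable in $b$ by Plancherel's theorem. Then $\omega(s)\le Cs^{-1/2}$, and the two bounds together give $\omega(s)\le(1+s)^{-c}$.

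For $x\in\Omega$ we have $\prod_i\mathsf M(\mathrm{Re}\,\zeta_i)\le e^{C\|x\|^2}$. Using (6) with $h(t)=\chi(\mathrm{Im}\,t)^2$,
$$\mathbb E\,\mathbf 1_{x\in\Omega}|L(z)|^2e^{-\|z\|^2}\le Ce^{C\|x\|^2}\Lambda(y),\qquad\Lambda(y)=\omega\Big(\frac{\|B^Ty\|^2}m\Big)^{m/2}e^{-\sigma^2y^T\Sigma^{-1}y}.$$

Since $\|B^Ty\|^2+\sigma^2y^T\Sigma^{-1}y=\|y\|^2$, we have $\Lambda(y)\le e^{-c\min(\|y\|^2,m)}$. Moreover, $\int\Lambda^{1/2}dy\le e^{O(n\log n)}$. If $\sigma\ge n^{-O(1)}$, this follows from the Gaussian factor. If the density is bounded, it follows from $\Lambda(y)\le(1+\|y\|^2/m)^{-cm}$.

So the integral in the claim has expectation at most $\exp(-cR^2+O(n\log^4n))\le e^{-n}$. ∎

### A.4 Proof of part (a)

Let $\mathcal T$ be the set of $z$ with $\|y\|\le R$, $\max_i|\zeta_i|\le v^{-1/4}$ and $|Q(z)|\le n^{-c/2}$. Its complement has negligible $\gamma_{\mathbb C}$-measure.

Near zero, $\log\phi(t)=\sum_{k\ge3}\kappa_kt^k/k!$. So on $\mathcal T$,
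$$|L-\Psi(Q)|\le C\big(mv^{-K/4}+n^{-cK/2}\big).$$
This is $o(1/N)$ for large $K$.

Off $\mathcal T$, the contribution of $\Psi(Q)$ to $\mathcal J$ is negligible by hypercontractivity. The contribution of $L$ is negligible by Claim 1 with Cauchy–Schwarz, and by Claim 2. Thus $\mathcal J=o(N^{-2})$. ∎

## Appendix B: Lemma 5 Proof Details

### B.1 The Crisanti–Sommers formula

We use the following theorem of Talagrand [17] and Chen [8], as stated in [12, Theorem 1.1 and Lemma 1.2].

*Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $G$ be a centered Gaussian field on the unit sphere with covariance $n\xi(\langle u,u'\rangle)$. Then $\frac1n\log\int e^Gdu$ converges in probability to*
$$\inf_x\ \frac12\int_0^1\Big(\xi'(s)x(s)+\frac1{\hat x(s)}-\frac1{1-s}\Big)ds,\qquad\hat x(s)=\int_s^1x.$$
*The infimum is over distribution functions $x$ on $[0,1]$ that equal $1$ near $1$. It is attained at $x=\mathbf 1_{[s_0,1]}$ if $s_0$ maximizes $U(s)=\xi(s)-\int_0^s\int_0^{s'}\hat x^{-2}$.*

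### B.2 Caps and bands

Now let $G$ have covariance $n\beta\langle u,u'\rangle^j$. Define
$$g(r)=\tfrac12\big(\beta-\beta r^j+r+\log(1-r)\big),\qquad f(r)=g(r)+\beta r^j=\tfrac12\big(\beta+\Phi_\beta(r)\big).$$
The function $g$ is strictly decreasing on $[0,1)$ and tends to $-\infty$. The function $f$ has its unique maximum at $t$.

On a slice $\langle u,w\rangle=r\ge0$, the field is a common shift of size $O(\sqrt n)$ plus a field as in B.1, with $\xi(s)=\beta(r^2+(1-r^2)s)^j-\beta r^{2j}$. Evaluate the formula at $x=\mathbf 1_{[s_0,1]}$ with $s_0=r/(1+r)$, and add the entropy $\frac12\log(1-r^2)$ of the slice. The result is the upper bound $g(r)$.

This bound is exact at $r=t$. To see this, put $y=t^2+(1-t^2)s$, so that $s_0$ corresponds to $y=t$. Then
$$\frac{dU}{dy}=\beta jy^{j-1}-\begin{cases}y/(1-y),&y\ge t,\\[2pt](y-t^2)/(1-t)^2,&y\le t.\end{cases}$$
The second expression is the tangent at $t$ to the convex function $y/(1-y)$. So $dU/dy$ equals $\Phi_\beta'$ for $y\ge t$, and is at least $\Phi_\beta'$ for $y\le t$. Since $t$ maximizes $\Phi_\beta$, the point $s_0$ maximizes $U$.

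With probability $1-e^{-cn}$, both $G$ and its gradient are $O(n)$ [12, Proposition 2.12]. We may therefore integrate over slices. For a cap of fixed height $r$, and a band $\{|\langle u,w\rangle-t|\le\delta'\}$ of any fixed width, w.h.p.
$$\log\int_{\rm cap}e^G\le n\,g(r)+o(n),\qquad\log\int_{\rm band}e^G\ge n\,g(t)-o(n).\tag{7}$$
By Gaussian concentration, these bounds hold in expectation too.

### B.3 Comparison with the Gaussian field

Let $\bar H=H-\mathbb EH$, with $G$ independent of it. For any deterministic finite nonzero measure $\nu$ on the sphere, put
$$\varphi(s)=\mathbb E\log\int e^{\sqrt s\bar H+\sqrt{1-s}\,G}d\nu.$$
Differentiate in $s$. Integrate by parts in $G$. For each summand of $\bar H$, expand its Gibbs average to first order around the Gibbs measure that omits this summand. This gives
$$\varphi'(s)=\tfrac12\mathbb E\big\langle \Delta(u,u)-\Delta(u,u')\big\rangle_s+O(N\|h\|_\infty^3).$$
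Here $\Delta$ is the difference between the covariances of $\bar H$ and $G$, and $\langle\cdot\rangle_s$ averages over two independent Gibbs draws. By (H1) and (H2), $\varphi'=o(n)$ uniformly in $s$ and $\nu$.

By bounded differences, $\log\int e^{\bar H}d\nu$ is within $n^{0.9}$ of its mean, except with negligible probability. So (7) holds for $\bar H$, simultaneously on any polynomial number of deterministic caps and bands. The same comparison applies to $\bar H(u)+\bar H(u')$ and measures on pairs.

### B.4 Proof of the three conclusions

Assume $E_n=0$, and fix $\tau$ much smaller than $\delta$.

**Lower bound on the mass.** Consider the band $|\langle u,\theta_i\rangle-t|\le\tau^3$. Its points with $|\langle u,\theta_l\rangle|>\tau$ for some $l\ne i$ lie in $2M$ caps of height $\sqrt{t^2+\tau^2/2}$. Since $g$ is strictly decreasing, (7) shows that these points carry a vanishing fraction of the integral of $e^{\bar H}$ over the band. The other points lie in $B_i(\tau)$. So (H3) gives
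$$\log\int_{B_i(\tau)}e^H\ge n\big(f(t)-O(\tau)\big).\tag{8}$$

**Upper bound on the mass.** For each $u$, at most $2/\tau^2$ indices have $|\langle u,\theta_i\rangle|>\tau$. Round these inner products toward zero to multiples of $\tau^3$, and set the others to zero. The resulting vector $x\in\mathbb R^M$ partitions the sphere into polynomially many cells.

A cell with $x\ne0$ lies in a cap of height $\|x\|-o(1)$ around the direction of $\sum_ix_i\theta_i$. The cell $x=0$ lies in two hemispheres. Cells with $\|x\|\geq1$ can be ignored, since $g\to-\infty$.

We have $\sum_i|x_i|^j\le\|x\|_\infty\|x\|^{j-1}$. So (7) and (H3) give
$$\frac1n\log\int_{\rm cell}e^H\le f(\|x\|)-\beta\|x\|^{j-1}\big(\|x\|-\|x\|_\infty\big)+O(\tau).$$
This is always at most $f(t)+O(\tau)$. As $\tau$ is arbitrary, (8) proves (b).

The bound improves to $f(t)-c(\delta)+O(\tau)$ unless $\|x\|$ and $\|x\|_\infty$ are both within $\delta^2/10$ of $t$. In that case the cell lies in some $B_i(\delta)$. This proves (a).

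**Pairs.** Let $H_0(u)=n\beta\langle u,\theta\rangle^j+G(u)$, with Gibbs measure $\pi_0$. The argument above and Gaussian concentration give
$$\mathbb E\log\int e^{H_0}=nf(t)+o(n),\qquad\mathbb E\,\pi_0\big\{\big||\langle u,\theta\rangle|-t\big|>\delta\big\}\le e^{-cn}.$$

For uniform $\theta$, the measure $\pi_0$ is the posterior of $\theta$ given $\sqrt{n\beta}\,\theta^{\otimes j}$ plus a standard Gaussian tensor. So $(u,u')$ and $(u,\theta)$ have the same law. With $\mathcal B=\{||\langle u,u'\rangle|-t|>\delta\}$, this gives $\mathbb E\pi_0^{\otimes2}(\mathcal B)\le e^{-cn}$. By rotation invariance the same holds for each fixed $\theta$. Jensen's inequality yields
$$\mathbb E\log\iint_{\mathcal B}e^{H_0(u)+H_0(u')}\le n\big(2f(t)-c+o(1)\big).$$

Take $\theta=\theta_i$, and replace $G$ by $\bar H$ using B.3. On $B_i(\tau)$, condition (H3) gives $\mathbb EH(u)\le n\beta\langle u,\theta_i\rangle^j+O(\tau n)$. With (8), this shows that $\pi^{\otimes2}(\mathcal B\cap B_i(\tau)^2)\le e^{-cn/2}$ for small $\tau$.

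Finally, for small $\delta$ the set $B_i(\delta)\setminus B_i(\tau)$ is disjoint from every $B_l(\tau)$. By (a), applied with $\tau$, it has exponentially small mass. This proves (c). The choice of $\tau$ can be made independent of the constant $C$ in (H3), by applying (H3) at a smaller cutoff and using $\sum_l\langle u,\theta_l\rangle^2\le 1+o(1)$ over the boundedly many indices above that cutoff. ∎
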